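# Equivariant Generators Without Invariant Discriminators: A Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A structure-preserving GAN learns a group-invariant distribution with an equivariant generator and an invariant discriminator. Birrell, Katsoulakis, Rey-Bellet and Zhu proved that symmetry of the discriminator alone can cause mode collapse. We show that symmetry of the generator alone can be polynomially worse than no symmetry at all. For every closed subgroup of $O(d)$ with at least three elements, $d\ge4$, we construct invariant targets with bounded densities for which every optimal generator misestimates one fixed polynomial moment by order $n^{-1/d}$ from $n$ samples. This rate is sharp. If both players are symmetric, or neither is, the error is $O(n^{-1/2})$. The result holds for the Wasserstein metric and for Lipschitz $\alpha$-divergences with $\alpha\ge1$, and it extends to discriminators that respect only a normal subgroup. The cause is a second kind of mode collapse, in which the generator deletes rare modes of the data.

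## 1 Introduction

Generative adversarial networks (GANs) fit a distribution by minimizing a divergence, which a discriminator evaluates through a variational formula. For targets invariant under a compact group $\Sigma$, Birrell et al. [1] build the symmetry into both players. They prove that an invariant discriminator loses nothing when it compares two invariant distributions, and that it must be paired with a generator whose output law is invariant.

Their results suggest a simplification. Once the generated law is invariant, constraining the discriminator does not change the population loss [1, Theorem 4.1]. One might therefore hope to keep the benefits of symmetry with an ordinary discriminator. An ablation in [1, Table 1] casts doubt on this. With 600 rotated MNIST images and the relativistic loss, the Fréchet distance is 295 without symmetry, 98 with two $C_4$-symmetric players, and 389 with only the generator symmetric.

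We determine the worst-case error of this last configuration for Lipschitz discriminators. In the table, $d_\Sigma$ is the dimension of the orbit space, assumed there to be at least three. The first two rows are known.

| Symmetric players | Wasserstein error | Error in a fixed polynomial moment |
|---|---|---|
| Neither | $O(n^{-1/d})$ | $O(n^{-1/2})$ |
| Both | $O(n^{-1/d_\Sigma})$ | $O(n^{-1/2})$ |
| Generator only | $\Theta(n^{-1/d})$ | $\Theta(n^{-1/d})$ |

Thus a correct structural assumption, imposed on one player, brings the full curse of dimensionality into the estimation of a single expectation. This already happens for rotations by multiples of $90^\circ$.

The mechanism is as follows. Against an invariant discriminator, the generator learns the *mixture* of the transformed copies of the sample. Against an unconstrained one, it learns a *median* of these copies. A rare feature that appears at a given location in only one copy is then discarded as an outlier. We place such features throughout a region of positive volume, so that their removal shifts a moment in one direction. The difficulty is that they account for only a small part of the transport cost. We must show that the rest of the optimal plan, which is not explicit, cannot cancel the shift.

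Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the lower bound and its extensions. Section 5 constructs the targets and proves the main theorem, and Section 6 discusses its scope.

## 2 Related Work

Group-equivariant GANs were introduced in [3] and analyzed in [1]. Chen et al. [4, 5] and Tahmasebi and Jegelka [6] quantified the statistical gain from symmetry. A finite group multiplies the effective sample size by $|\Sigma|$, and a group of positive dimension improves the exponent. These guarantees use invariant discriminators or a symmetrized empirical measure. We show that the gains are lost when only the generator is symmetric. For drifting models, Darouich et al. [7] observe a related mismatch between equivariant generators and unsymmetrized targets.

The closest mathematical work is that of Kim and Pass [8]. They identify the $W_2$-projection onto invariant measures with the barycenter of an orbit of measures, and prove that it does not increase variance in nonpositive curvature. The median interpretation above is the $W_1$ version of their observation. Carlier, Chenchene and Eichinger [9] develop the duality and robustness theory of Wasserstein medians. Their breakdown point of one half explains our threshold of three group elements. Both works concern given input measures, whereas we need the sampling bias at the scale of the spacing between data points. That empirical Wasserstein losses can favor an incorrect model was observed in [10, 11].

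Our Lemma 5.1 is akin to the equality of random matching constants under different boundary conditions. That question goes back to Barthe and Bordenave [12] and was recently addressed in [13, 14]. We need a version with an invariance constraint and prove it directly.

## 3 Background and Motivation

### 3.1 Group invariance

Let $X$ be the closed unit ball of $\mathbb R^d$, and let $\Sigma\subset O(d)$ be a closed subgroup with Haar probability measure $\mu_\Sigma$. As in [1], write $\mathcal P_\Sigma(X)$ for the invariant probability measures and define

$$S_\Sigma[\gamma](x)=\int\gamma(\sigma x)\,\mu_\Sigma(d\sigma),\qquad E_{S^\Sigma[P]}[\gamma]=E_P[S_\Sigma[\gamma]].$$

We use the convention $\|P-P'\|_{TV}=\sup_B|P(B)-P'(B)|$.

### 3.2 Divergences with Lipschitz discriminators

Let $W$ be the 1-Wasserstein metric. Put $f_1(w)=w\log w$ and $f_\alpha(w)=(w^\alpha-1)/(\alpha(\alpha-1))$ for $\alpha>1$. The Lipschitz $\alpha$-divergence $D_\alpha^L$ is the $(f_\alpha,\Gamma)$-divergence whose discriminator space $\Gamma$ consists of the $L$-Lipschitz functions. The infimal convolution formula of [2], recalled in [1, Section 5], states that

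$$D_\alpha^L(Q\|P)=\min_\eta\{D_{f_\alpha}(\eta\|P)+L\,W(Q,\eta)\}.$$

Throughout, the loss $D$ is either $W$ or $L^{-1}D_\alpha^L$, with $\alpha\ge1$ and $L>0$ fixed. In both cases

$$D(Q\|P)=\min_\eta\{\Pi(\eta\|P)+W(Q,\eta)\}.\tag{1}$$

For the Wasserstein loss, $\Pi$ is zero if $\eta=P$ and infinite otherwise. For the other losses, $\Pi=L^{-1}D_{f_\alpha}$. The penalty $\Pi$ does not increase when the same Markov kernel is applied to both arguments, and $\Pi(\eta\|P)\to0$ forces $\|\eta-P\|_{TV}\to0$.

### 3.3 The generator-only estimator

Let $Q_n$ be the empirical measure of $n$ independent samples from $Q\in\mathcal P_\Sigma(X)$. We place no capacity limit on the generator. With no symmetry imposed, the loss is minimized by $Q_n$. With both players symmetric, it is minimized by $S^\Sigma[Q_n]$, by [1, Theorem 4.7]. Both measures estimate every bounded statistic with error $O(n^{-1/2})$. With only the generator symmetric, the output is

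$$\widehat P\in\operatorname*{arg\,min}_{P\in\mathcal P_\Sigma(X)}D(Q_n\|P).\tag{2}$$

Minimizers exist by compactness and lower semicontinuity.

**Lemma 3.1.** *Let $P$ solve (2), and let $\eta$ attain the minimum in (1) for $D(Q_n\|P)$. There is a constant $C$, depending only on the loss, such that*

$$W(P,S^\Sigma[\eta])\le C\,\Pi(\eta\|P),\qquad W(P,Q)\le C\,W(Q_n,Q).$$

*Proof.* The first bound is trivial for the Wasserstein loss. Otherwise let $w=d\eta/dP$, so that $S^\Sigma[\eta]$ has density $S_\Sigma[w]$. For bounded invariant $\psi$ with $E_P[\psi]=0$, the derivative of $D_{f_\alpha}(\eta\|(1+s\psi)P)$ at $s=0$ is $-\alpha^{-1}E_P[w^\alpha\psi]$. It vanishes by optimality. Hence $S_\Sigma[w^\alpha]=E_P[w^\alpha]$ almost everywhere.

Let $\tilde f(w)=f_\alpha(w)-f_\alpha'(1)(w-1)\ge0$. The identity $w^\alpha=1+\alpha(w-1)+\alpha(\alpha-1)\tilde f(w)$ gives

$$S_\Sigma[w]-1=(\alpha-1)\big(E_P[\tilde f(w)]-S_\Sigma[\tilde f(w)]\big).$$

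The right side has $L^1(P)$ norm at most $2(\alpha-1)D_{f_\alpha}(\eta\|P)$. This proves the first bound, since $X$ is bounded.

Comparison with the pair $(Q,Q)$ gives $\Pi(\eta\|P)+W(Q_n,\eta)\le W(Q_n,Q)$. Also $W(S^\Sigma[\eta],Q)\le W(\eta,Q)$. The triangle inequality gives the second bound. ∎

For $d\ge3$ we have $\mathbb E\,W(Q_n,Q)=O(n^{-1/d})$ [15]. So (2) estimates every Lipschitz statistic with error $O(n^{-1/d})$.

## 4 Theory

### 4.1 Unconstrained discriminator theorem

Our main result shows that one polynomial already attains this upper bound.

**Theorem 4.1.** *Let $d\ge4$, and let $\Sigma\subset O(d)$ be a closed subgroup with at least three elements. There are constants $c,C>0$ and an invariant polynomial $\varphi$, depending only on $\Sigma$ and $D$, with the following property. For every sufficiently large $n$ there is $Q\in\mathcal P_\Sigma(X)$ with Lebesgue density at most $C$ such that, with probability at least $9/10$, every solution of (2) satisfies*

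$$E_Q[\varphi]-E_{\widehat P}[\varphi]\ge c\,n^{-1/d}.\tag{3}$$

*If $D=W$, then on the same event (3) holds for every invariant measure whose loss is within $cn^{-1/d}$ of the minimum.*

The proof is given in Section 5. The bound passes to any integral probability metric whose discriminator space contains a positive multiple of $\varphi$, such as a Sobolev metric of any order.

For finite groups, the known gain in Wasserstein error is the factor $|\Sigma|^{-1/d}$. This gain is also lost.

**Corollary 4.2.** *Let $d\ge4$ and $D=W$. There is $c_d>0$ such that, for every $n\ge n_0(d)$, some $O(d)$-invariant $Q$ has the following property. With probability at least $9/10$, simultaneously for all closed $\Sigma\subset O(d)$, every solution of (2) satisfies $W(\widehat P,Q)\ge c_dn^{-1/d}$.*

*Proof.* Apply Theorem 4.1 to $O(d)$. The measure $Q$ itself violates (3), so it is not an approximate minimizer. Hence some $O(d)$-invariant $P'$ has $W(Q_n,P')\le W(Q_n,Q)-c_dn^{-1/d}$. This $P'$ is feasible for every $\Sigma$, so

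$$W(\widehat P,Q)\ge W(Q_n,Q)-W(Q_n,\widehat P)\ge c_dn^{-1/d}.\qquad∎$$

#### 4.1.1 Extension to a fixed target

The target in Theorem 4.1 depends on $n$. A single target comes arbitrarily close to the same rate along a subsequence.

**Theorem 4.3.** *Under the hypotheses of Theorem 4.1, there is an invariant 1-Lipschitz function $u$ with the following property. For every sequence $c_n\to0$ there is $Q\in\mathcal P_\Sigma(X)$ such that, for infinitely many $n$, with probability at least $9/10$ every solution of (2) satisfies $E_Q[u]-E_{\widehat P}[u]\ge c_nn^{-1/d}$.*

The proof is in Appendix A.

#### 4.1.2 Extension to partially invariant discriminators

Let $H$ be a closed normal subgroup of $\Sigma$, and let $d_H$ be the codimension of a principal $H$-orbit. When the discriminators are $H$-invariant, their group determines the exponent.

**Theorem 4.4.** *Suppose that $d_H\ge4$ and that $\Sigma$ induces at least three distinct transformations of $X/H$. Restrict the discriminators in (2) to be $H$-invariant. Then Theorem 4.1 and the matching upper bound hold with $n^{-1/d_H}$ in place of $n^{-1/d}$.*

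*Proof.* The restricted problem is problem (2) on the metric quotient $X/H$. Measures invariant under $\Sigma$ on the two spaces correspond bijectively, with equal Wasserstein distances.

The interior principal $H$-orbits form a dense, connected Riemannian manifold of dimension $d_H$, on which $\Sigma$ acts isometrically [16]. A principal $\Sigma$-orbit in it has at least three points. Indeed, the effective group is either finite and generically free, or has orbits of positive dimension.

Section 5 constructs the target and a smooth test function using only such an orbit, its Riemannian neighborhood, and the bound 2 on the diameter. It therefore applies on $X/H$. The target lifts to a measure with bounded density on $X$. The test function lifts to a smooth function, which is approximated by a polynomial as in Section 5.5.

For the upper bound, fix $x_0$ on a principal $H$-orbit. Maximizing $\langle\sigma x,x_0\rangle$ over $\sigma\in H$ shows that the $d_H$-dimensional subspace $(T_{x_0}Hx_0)^\perp$ meets every $H$-orbit. Thus $X/H$ has covering numbers $O(r^{-d_H})$, and Lemma 3.1 and [15] apply there. ∎

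### 4.2 Conditions under which the generator suffices

Two simple cases show why the size of the group and the choice of discriminator matter.

**Lemma 4.5.** *The measure $S^\Sigma[Q_n]$ solves (2) if $D=W$ and $|\Sigma|\le2$. It also solves (2), for every $\Sigma$, if $D$ is replaced by the maximum mean discrepancy of a continuous $\Sigma$-invariant kernel.*

*Proof.* If $\Sigma=\{1,\sigma\}$ and $P$ is invariant, then

$$2W(Q_n,P)\ge W(Q_n,\sigma_*Q_n)=2W(Q_n,S^\Sigma[Q_n]).$$

In the kernel case $\Sigma$ acts unitarily on mean embeddings, and symmetrization is the orthogonal projection onto invariant vectors. ∎

## 5 Mode Collapse in the Primal Formulation

We choose a small parameter $\zeta$ first, then small parameters $\delta,\rho,\beta$ in that order, and finally let $n$ be large. In Sections 5.1–5.4, $C$ depends only on $d$, $\Sigma$ and the loss. In particular it is independent of these four parameters.

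### 5.1 Shells around an orbit

Fix a principal orbit $\mathcal O$ in the interior of $X$. Let $k$ be its dimension and $q\in[3,\infty]$ its cardinality. Put $m=d-k\ge1$, $\kappa=d-1\ge3$ and $u=\operatorname{dist}(\cdot,\mathcal O)$.

Stabilizers act trivially on the normal spaces of a principal orbit [16]. The normal exponential map therefore gives coordinates $(o,v)\in\mathcal O\times\mathbb R^m$ near $\mathcal O$, in which $u=|v|$ and $\Sigma$ acts only on $o$. The metric equals the product metric along $v=0$. Given $\delta$, choose $\rho$ so that the coordinates are valid on $\{u\le3\rho\}$ and lengths in the two metrics differ there by a factor of at most $1+\delta$.

Let $J=\lceil\beta n^{1/d}\rceil$, and let $M$ be the union of the *shells*

$$\{u=\rho+j\rho/J\},\qquad 1\le j\le J.$$

Each shell carries the product Riemannian metric. Let $s$ be geodesic distance within a shell, truncated at 2, and set $s=\infty$ between different shells. Within a shell, $|x-y|\le(1+\delta)s(x,y)$.

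Let $A$ be normalized volume on $M$, and put $h=(\operatorname{vol}(M)/n)^{1/\kappa}$. Up to factors depending on $\rho$,

$$h\asymp\beta^{1/\kappa}n^{-1/d},\qquad \frac{\rho/J}{h}\asymp\beta^{-d/\kappa}.\tag{4}$$

**From now on, lengths, values of Lipschitz functions, and $\Pi$ are measured in units of $h$.** Thus $\operatorname{vol}(M)=n$. For some $r_0=r_0(\rho)>0$, all balls in $M$ of radius at most $r_0/h$ are 2-bi-Lipschitz to Euclidean balls.

Let $\mathcal B$ be the functions on $M$ that are 1-Lipschitz for $s$ and bounded by $2/h$. Apply the Kolmogorov–Tikhomirov entropy bound [17] to each connected component. After decreasing $r_0$, it shows that $\mathcal B$ has an $r$-net in the uniform norm of size at most $\exp(Cnr^{-\kappa})$, for every $r\le r_0/h$.

Let $Y_1,\dots,Y_n$ be independent with law $A$, and let $A_n$ be their empirical measure. Fix $T\ge1$. If $\mathcal N\subset\mathcal B$ and $\log|\mathcal N|\le CnT^{-\kappa}$, Dudley's entropy integral [18] gives, for large $n$,

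$$\mathbb E\max_{g\in\mathcal N}(E_{A_n}[g]-E_A[g])\le C\Big(T^{1-\kappa/2}+\int_T^\infty r^{-\kappa/2}dr+\frac{(h/r_0)^{\kappa/2}}h\Big)\le CT^{-1/2}.\tag{5}$$

Taking a 1-net yields

$$\mathbb E\sup_{g\in\mathcal B}(E_{A_n}[g]-E_A[g])\le C.\tag{6}$$

Let $\mathcal A$ be the functions $\gamma$ on $M$ that are 1-Lipschitz for $s$ and satisfy $S_\Sigma[\gamma]\le0$. Put

$$V=\sup_{\gamma\in\mathcal A}E_{A_n}[\gamma].$$

We can raise $\gamma$ by a constant on each shell until $S_\Sigma[\gamma]$ has maximum zero there. After this *normalization*, $|\gamma|$ is bounded by its oscillation on the shell. So the supremum may be taken over $\mathcal A\cap\mathcal B$. Since $E_A[\gamma]\le0$, (6) gives $\mathbb EV\le C$.

By Kantorovich duality and the minimax theorem on each shell, $V$ is the least $s$-cost of transporting $A_n$ to an invariant measure on $M$. Hence some invariant $P_0$ satisfies

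$$W(A_n,P_0)\le(1+\delta)V.\tag{7}$$

### 5.2 Nearly optimal discriminators with small oscillation

The group $G=\Sigma\times O(m)$ acts isometrically on $M$ and transitively on each shell. Its action commutes with $S_\Sigma$. The $G$-average $g^G$ of a continuous function $g$ is constant on each shell and lies in the closed convex hull of the translates of $g$. Therefore

$$\Phi(g)\le\Phi(g^G)\tag{8}$$

whenever $\Phi$ is concave, upper semicontinuous and $G$-invariant on a closed convex invariant domain.

**Lemma 5.1.** *Let $V_T$ be the supremum defining $V$, restricted to $|\gamma|\le T$. There is $C_0=C_0(d)$ such that $\mathbb E[V-V_T]\le C_0T^{-1/2}$ for each $T\ge1$ and all large $n$.*

*Proof.* For $g\in\mathcal A\cap\mathcal B$ define

$$F(g)=\sup\{E_{A_n}[\gamma]:\gamma\in\mathcal A,\ \|\gamma-g\|_\infty\le T/2\}.$$

Choose a $T/2$-net $\mathcal N$ of $\mathcal A\cap\mathcal B$, contained in that set, with $\log|\mathcal N|\le CnT^{-\kappa}$. Then $V=\max_{\mathcal N}F$.

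Changing one sample changes $F(g)-E_{A_n}[g]$ by at most $T/n$. The bounded differences inequality [18] and (5) give

$$\mathbb EV\le\max_{g\in\mathcal N}\mathbb EF(g)+CT\sqrt{\log|\mathcal N|/n}+CT^{-1/2}\le\max_{g\in\mathcal N}\mathbb EF(g)+C_0T^{-1/2}.$$

The functional $\mathbb EF$ is concave and $G$-invariant. It is upper semicontinuous by Arzelà–Ascoli and Fatou's lemma. Thus $\mathbb EF(g)\le\mathbb EF(g^G)$ by (8). Every competitor for $F(g^G)$ has oscillation at most $T$ on each shell, so normalization gives $F(g^G)\le V_T$. ∎

We need small oscillation at a scale $a$ together with a much finer accuracy than Lemma 5.1 provides at that scale. Write

$$\omega_\gamma(x)=\sup_{s(x,x')\le20a}|\gamma(x')-\gamma(x)|.$$

This is convex and subadditive in $\gamma$. For $\gamma\in\mathcal A$ and large $n$, it is 2-Lipschitz in $x$.

**Lemma 5.2.** *For each $\zeta\in(0,1/100]$ there is a finite set $\mathcal L$ of pairs $(a,T)$ with $a\ge\zeta^{-2}$, independent of $\delta,\rho,\beta,n$, such that the following holds. For all large $n$ there are $(a,T)\in\mathcal L$ and a random $\gamma\in\mathcal A$, depending only on $Y_1,\dots,Y_n$, with*

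$$|\gamma|\le T,\qquad\mathbb E\big[V-E_{A_n}[\gamma]\big]\le\zeta^2a^{1-\kappa},\qquad\mathbb E\,E_A[\omega_\gamma]\le\zeta^2a.\tag{9}$$

*If $k\ge1$, we can also require that $S_\Sigma[\omega_\gamma]\le\zeta a$ on a deterministic union of shells $M^*$ with $A(M^*)\ge1/2$.*

*Proof.* Put $e_j=2C_0T_j^{-1/2}$ and $a_j=8T_j/\zeta^2$, where $1=T_1<T_2<\cdots$ grows so fast that $e_{j+1}\le\frac12\zeta^2a_j^{1-\kappa}$. For $i<j$, let $\mathcal K_{ij}$ consist of the measurable, sample-dependent $\gamma\in\mathcal A$ with

$$|\gamma|\le T_j,\qquad\mathbb E\big[V-E_{A_n}[\gamma]\big]\le e_i.$$

This set is convex, and it is nonempty for large $n$ by Lemma 5.1. Let $N_{ij}\in[0,1]$ be the infimum over $\mathcal K_{ij}$ of the squared Hilbert seminorm $\|\gamma\|^2=\mathbb E\,E_A[|\nabla\gamma|^2]$.

Fix $\xi>0$ and color the pair $(i,j)$ by $\lfloor N_{ij}/\xi\rfloor$. By Ramsey's theorem there are indices $i<j<i'<j'$, bounded in terms of $\xi$ alone, whose six pairs have the same color. Choose $\gamma_0\in\mathcal K_{ij}$ and $\gamma\in\mathcal K_{i'j'}$ within $\xi$ of the respective infima. Both lie in $\mathcal K_{ij'}$, and so does their midpoint. Hence

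$$\|\gamma-\gamma_0\|^2\le2\|\gamma\|^2+2\|\gamma_0\|^2-4N_{ij'}\le8\xi.$$

Set $a=a_j$ and $T=T_{j'}$. Morrey's inequality with exponent $d=\kappa+1$ bounds $\omega_{\gamma-\gamma_0}(x)$ by $Ca$ times the $d$-th root of the average of $|\nabla(\gamma-\gamma_0)|^d$ over the ball of radius $20a$ about $x$. The gradient is at most 2, and all such balls in one shell have equal volume. Jensen's inequality and Fubini's theorem give

$$\mathbb E\,E_A[\omega_\gamma]\le2T_j+Ca\,\xi^{1/d}\le\tfrac12\zeta^2a,$$

once $\xi$ is small in terms of $\zeta$. Since $e_{i'}\le e_{j+1}$, both expectation bounds in (9) hold with a factor of two to spare.

Now suppose $k\ge1$. The orbit space $M/\Sigma$ is covered by $o(n)$ balls of any fixed radius. The function $S_\Sigma[\omega_\gamma]$ is invariant and 2-Lipschitz, with values in $[0,2T]$. So there is a deterministic family $\Psi$ of $e^{o(n)}$ nonnegative invariant continuous functions, and a random $\psi_\gamma\in\Psi$, such that

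$$S_\Sigma[\omega_\gamma]\le\psi_\gamma\le S_\Sigma[\omega_\gamma]+1.$$

For invariant continuous $\psi\ge0$ define

$$F'(\psi)=\sup\{E_{A_n}[g]:g\in\mathcal A,\ |g|\le T,\ S_\Sigma[\omega_g]\le\psi\},\qquad\Phi(\psi)=\mathbb EF'(\psi).$$

Bounded differences give $\mathbb E\max_\Psi|F'-\Phi|=o(1)$. As before, $\Phi$ is concave, upper semicontinuous and $G$-invariant. With $\psi^*=(\mathbb E\psi_\gamma)^G$, Jensen's inequality and (8) give

$$\mathbb E\,E_{A_n}[\gamma]\le\mathbb E\,\Phi(\psi_\gamma)+o(1)\le\Phi(\psi^*)+o(1).$$

Replace $\gamma$ by a measurable near-maximizer for $F'(\psi^*)$. Since $E_A[\psi^*]\le\frac12\zeta^2a+1\le\zeta^2a$, the bounds (9) still hold. Take $M^*=\{\psi^*\le\zeta a\}$, which has measure at least $1-\zeta$. ∎

### 5.3 The target distribution

Take $a,T,\gamma$ from Lemma 5.2, and let $M^*=M$ if $k=0$. Define

$$p=\zeta a^{-\kappa},\qquad\tau=\zeta pa,\qquad K=8T+20a,\qquad\varepsilon=\tau^2/K.$$

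The bias will be of order $pa$, and every error will be $O(\tau)$.

Choose $\delta\le\varepsilon/(100K)$ for all pairs in $\mathcal L$, and then choose $\rho$. By (4), choose $\beta$ so that consecutive shells are at least $10K$ apart, again for all pairs.

The *collar* is the set of points within $2K$ of $M$. A point $x$ in the collar has a radial projection $\bar x$ onto the nearest shell and a *height* $t(x)=u(x)-u(\bar x)$. The ratio $u(x)/u(\bar x)$ tends to one uniformly. So for large $n$, all collar points with $|x-y|\le5K$ satisfy

$$\Big|\,|x-y|-\sqrt{s(\bar x,\bar y)^2+(t(x)-t(y))^2}\,\Big|\le\varepsilon.\tag{10}$$

Independently *mark* each $Y_i\in M^*$ with probability $p/A(M^*)\le2p$, and lift the marked points radially to height $a$. The resulting points are independent samples from an invariant law $Q^\circ$. Let $\mu$ be their empirical measure, and let $p_n$ be the marked fraction. By (7),

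$$W(\mu,P_0)\le(1+\delta)V+p_na.\tag{11}$$

Call a marked point $Y_i$, and its lift, *good* if

$$\omega_\gamma(Y_i)+S_\Sigma[\omega_\gamma](Y_i)\le\zeta a,\tag{12}$$

$$\mu_\Sigma\{\sigma:s(\sigma Y_i,Y_j)\le20a\text{ for some marked }Y_j\}\le0.35.\tag{13}$$

**Lemma 5.3.** *For large $n$, with probability at least $0.95$,*

$$V\le C,\qquad E_{A_n}[\gamma]\ge V-C\tau,\qquad p/2\le p_n\le2p,$$

*and at most $C\zeta pn$ points are marked but not good.*

*Proof.* The displayed bounds follow from $\mathbb EV\le C$, (9), Markov's inequality and the law of large numbers.

By (6) and (9), $\mathbb E\,E_{A_n}[\omega_\gamma+S_\Sigma[\omega_\gamma]]\le2\zeta^2a+C\le C\zeta^2a$. The function $\gamma$ does not depend on the marks. So the expected number of marked points violating (12) is at most $C\zeta pn$.

In (13), the term $j=i$ contributes $1/q\le1/3$ for large $n$ if $k=0$, and $o(1)$ if $k\ge1$. Conditionally on $Y_i$ and its mark, the other terms contribute at most $Cpa^\kappa=C\zeta$ in expectation. Thus (13) fails with conditional probability at most $C\zeta$. Markov's inequality completes the proof. ∎

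### 5.4 Deletion of the rare mode

Fix a sample in the event of Lemma 5.3. Let $(x,y)$ be a random pair, called a *ray*, with $x\sim\eta$ and $y\sim\mu$. We write $\mathbf E$ and $\mathbf P$ for this coupling.

We group the rays by a *label* $\theta$. If $k\ge1$, or if $x$ is outside the collar, $\theta$ is the orbit of $x$. Otherwise $\theta$ also records, for each of the $q$ points $x'$ of that orbit, an independent draw $y_{x'}$ from the conditional law of $y$ given $x=x'$. We then set $y=y_x$, which leaves the law of $(x,y)$ unchanged.

A *descent* moves collar points of positive height $t$ radially to a new height in $[0,t]$, chosen as a measurable function of $\theta$. The label is generated from the orbit of $x$ and independent randomness. Hence a descent is a $\Sigma$-equivariant Markov kernel on $X$.

**Lemma 5.4.** *Let $\zeta$ be sufficiently small, and suppose that*

1. *$\|\eta-S^\Sigma[\eta]\|_{TV}\le\varepsilon$;*
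2. *$\mathbf E|x-y|\le(1+\delta)V+p_na+\tau$;*
3. *no descent lowers $\mathbf E|x-y|$ by more than $2\varepsilon$.*

*Then, for every 1-Lipschitz $\phi$ that equals $u$ on the collar,*

$$\mathbf E|x-y|\ge V+p_na-C\tau,\qquad E_\mu[\phi]-E_\eta[\phi]\ge p_na-C\tau.$$

*Proof.* Let $c_*=\min\{1/10,1/(2q)\}$ if $k=0$, and $c_*=1/10$ otherwise. Assume $\zeta\le\min\{1/100,c_*\}$.

**Step 1: The reduced cost.** A ray is *short* if $|x-y|\le K$ and *long* otherwise. Write $z=t(y)\in\{0,a\}$ and $t=t(x)$, with $t=0$ outside the collar. Note that $t$ is a function of $\theta$. Let $r$ be the square root in (10) on short rays, and let $r=|x-y|$ on long rays.

Extend $\gamma$ by $\gamma(x)=\gamma(\bar x)$ on the collar and by zero elsewhere. Then $S_\Sigma[\gamma]\le0$ on $X$, so hypothesis 1 gives $\mathbf E\gamma(x)\le2T\varepsilon\le\tau$. Put $R=r-\gamma(y)+\gamma(x)$. Since $\mathbf E\gamma(y)=E_{A_n}[\gamma]$,

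$$\mathbf E|x-y|\ge V+\mathbf ER-C\tau.\tag{14}$$

On long rays $R\ge r-2T\ge r/2$, and on short rays $R\ge0$. Define $\omega'$ like $\omega_\gamma$, but with radius $10a$. Short rays also satisfy

$$R\ge\min\{r,10a\}-\min\{\omega'(\bar x),\omega'(\bar y)\}.\tag{15}$$

This is immediate if $s(\bar x,\bar y)\le10a$. Otherwise follow a minimizing geodesic for length $10a$ from either endpoint, and use the Lipschitz bound on the remainder.

**Step 2: Three types of rays.** Call $\theta$ *balanced* if the conditional law of $x$ is within $\zeta$, in total variation, of the uniform law on its orbit. The mean of this distance is $\|\eta-S^\Sigma[\eta]\|_{TV}$. So unbalanced labels have probability at most $\varepsilon/\zeta\le\zeta p$. A ray has

- type I if it is short, $\theta$ is balanced, $y$ is good and $r\le10a$;
- type II if it is short, $\theta$ is balanced and $y$ is unmarked;
- type III otherwise.

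Let $w_1,w_2,w_3$ be the conditional probabilities of the types given $\theta$. Define $\tilde r=r$ on long rays, $\tilde r=10a$ on short rays of type III, and $\tilde r=0$ otherwise. Then

$$a\,\mathbf Ew_3\le\tfrac1{10}\mathbf E\tilde r,\qquad p_n-\mathbf Ew_3\le\mathbf Ew_1\le p_n.\tag{16}$$

A short ray to a good point with $r>10a$ has $R\ge5a$, by (12) and (15). The other short rays of type III have total probability at most $C\zeta p$. Consequently

$$\mathbf E[R;\mathrm{III}]\ge\tfrac12\mathbf E\tilde r-C\tau.\tag{17}$$

Call $\theta$ *flat* if it is balanced, its orbit lies in the collar, and $S_\Sigma[\omega'](\bar x)\le2\zeta a$. We claim that

$$w_1>0\quad\Longrightarrow\quad\theta\text{ is flat and }w_1\le0.4.\tag{18}$$

Indeed, some point $x$ of the orbit then has $s(\bar x,Y_i)\le10a$ with $Y_i$ good. Thus $\omega'(\sigma\bar x)\le2\omega_\gamma(\sigma Y_i)$ for all $\sigma$, and (12) gives flatness. A type I ray can start at $\sigma x$ only if $\sigma$ belongs to the set in (13). Hence $w_1\le0.35+\zeta$.

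**Step 3: The cost of each label.** Put $\ell=\mathbf E[\min\{r,10a\};\mathrm{II}\mid\theta]$. Let $\ell'=(\ell-12\zeta a)_+$ for flat labels and $\ell'=0$ otherwise. For flat labels, $\mathbf E[\omega'(\bar x)\mid\theta]\le12\zeta a$, because $0\le\omega'\le10a$. So (15) and $R\ge0$ give

$$\mathbf E[R;\mathrm{II}\mid\theta]\ge\ell'.$$

Let $t^*=\min\{t_+,a\}$. Type I rays have $R\ge a-t^*-\zeta a$, by (12) and (15). Type II rays have $\min\{r,10a\}\ge t^*$, so $(1-w_1)t^*\le\ell+aw_3$. By (18),

$$w_1t^*\le\tfrac23\ell'+\tfrac23aw_3+20\zeta aw_1.$$

It follows that

$$\mathbf E[R;\mathrm I\cup\mathrm{II}\mid\theta]\ge aw_1+\tfrac13\ell'-\tfrac23aw_3-21\zeta aw_1.$$

Take expectations and use (14), (16) and (17):

$$\mathbf E|x-y|\ge V+p_na+\tfrac13\mathbf E\ell'+\tfrac13\mathbf E\tilde r-C\tau.$$

This proves the first conclusion. With hypothesis 2 and $\delta V\le C\tau$, it also gives

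$$\mathbf E\ell'+\mathbf E\tilde r\le C\tau.\tag{19}$$

**Step 4: The heights.** We show that $\mathbf Et_+\le C\tau$. Let $b=b(\theta)\ge0$ be measurable. When $t>b$, let $\Delta(\theta)$ be the conditional expected decrease in $|x-y|$ on descending to height $b$. Put $\Delta=0$ otherwise. Descending only where $\Delta>0$ shows that $\mathbf E\Delta_+\le2\varepsilon$.

Let $\mathcal E_b$ be the event that the ray is short and $z\le b$. On this event the descent lowers the square root in (10) by at least $(t-b)^2/(2r)$. It lengthens any other ray by at most $t-b$. Thus, if $t>b$ and $\mathbf P(\mathcal E_b,\ r\le\Lambda\mid\theta)\ge1/4$ for some $\Lambda\le2K$, then

$$\Delta\ge\frac{(t-b)^2}{8\Lambda}-(t-b)\,\mathbf P(\mathcal E_b^c\mid\theta)-2\varepsilon.$$

Solving this quadratic inequality gives

$$t-b\le8\Lambda\,\mathbf P(\mathcal E_b^c\mid\theta)+\sqrt{16K(\Delta_++2\varepsilon)}.\tag{20}$$

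The last term has expectation at most $8\sqrt{K\varepsilon}=8\tau$. We apply (20) twice.

Let $z_\theta=a$ if a short ray to a marked point has positive conditional probability, and let $z_\theta=0$ otherwise. Take $b=z_\theta$ and $\Lambda=2K$. Then $\mathcal E_b^c$ is almost surely the event that the ray is long. If its conditional probability is at most $3/4$, (20) applies. Otherwise $t\le2K\le3K\,\mathbf P(\text{long}\mid\theta)$. Hence

$$\mathbf E(t-z_\theta)_+\le16\,\mathbf E\tilde r+8\tau\le C\tau.\tag{21}$$

It remains to bound $t^*$ on labels with $z_\theta=a$ and $t>0$. If $w_3\ge c_*$, then $t^*\le aw_3/c_*$. Suppose $w_3<c_*$. Then $\theta$ is balanced and $w_2\ge1/2$. Moreover $\theta$ is flat:

- If $k\ge1$, its orbit lies over a shell of $M^*$, where $S_\Sigma[\omega']\le\zeta a$.
- If $k=0$, each of its $q$ rays has conditional probability at least $1/q-\zeta\ge c_*$. So none has type III. Its short marked ray therefore has type I, and (18) applies.

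If $\ell\ge2a$, then $t^*\le a\le\ell'$. If $\ell<2a$, Markov's inequality gives $\mathbf P(\mathrm{II},\ r\le4\ell\mid\theta)\ge1/4$. We may then use (20) with $b=0$ and $\Lambda=4\ell$. Its first term is at most

$$32\ell(w_1+w_3)\le32\ell'+384\,\zeta a(w_1+w_3).$$

Adding these cases and using (16) and (19) gives $\mathbf E\min\{t_+,z_\theta\}\le C\tau$. Together with (21), this proves $\mathbf Et_+\le C\tau$.

**Step 5: The moment.** On short rays $\phi(y)-\phi(x)=z-t$. On long rays it is at least $-r$. Therefore

$$E_\mu[\phi]-E_\eta[\phi]\ge a\,\mathbf Ew_1-\mathbf Et_+-\mathbf E\tilde r\ge p_na-C\tau.\qquad∎$$

**Remark 5.5.** Step 4 shows that $\eta$ gives mass at most $C\zeta p$ to collar points of height at least $a/2$, whereas $Q^\circ$ gives them mass $p$. All but an arbitrarily small fraction of the rare mode is deleted.

### 5.5 Proof of Theorem 4.1

Let $Q$ be obtained from $Q^\circ$ by an independent radial displacement, uniform on $[0,\varepsilon/4]$. It is invariant, and we can couple the samples so that $W(Q_n,\mu)\le\varepsilon/4$. In the original units its density is $O(1/(\varepsilon nh^d))$, which is bounded uniformly in $n$ by (4).

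Work on the event of Lemma 5.3. Let $P$ solve (2), or, for the Wasserstein loss, let it be within $\varepsilon/2$ of the minimum. Let $\eta$ attain the minimum in (1) for $D(Q_n\|P)$. Then $(\eta,P)$ minimizes $\Pi(\eta\|P)+W(\mu,\eta)$ up to $\varepsilon$, among pairs with invariant second member. For an optimal coupling of $\eta$ and $\mu$, (11) gives

$$\Pi(\eta\|P)+\mathbf E|x-y|\le(1+\delta)V+p_na+\varepsilon.\tag{22}$$

We check the hypotheses of Lemma 5.4. By (22), the penalty is $O(h)$ in the original units. So $\|\eta-S^\Sigma[\eta]\|_{TV}\le2\|\eta-P\|_{TV}=o(1)$, which gives hypothesis 1. Hypothesis 2 also follows from (22). Applying a descent to both $\eta$ and $P$ preserves the invariance of $P$ and does not increase $\Pi$, which gives hypothesis 3.

The first conclusion of Lemma 5.4 and (22) imply $\Pi(\eta\|P)\le C\tau$.

In the original units, let $\chi$ be smooth and 1-Lipschitz, equal to the identity on $[\rho/2,5\rho/2]$, and constant near $0$ and on $[3\rho,\infty)$. Then $\phi=\chi\circ u$ is smooth, invariant and independent of $n$. Lemma 3.1 gives $|E_P[\phi]-E_\eta[\phi]|\le C\tau$; for the Wasserstein loss, $P=\eta$. Since $n^{-1/2}=o(h)$, we also have $|E_\mu[\phi]-E_Q[\phi]|\le\tau$ with probability tending to one. The second conclusion of Lemma 5.4 now yields

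$$E_Q[\phi]-E_P[\phi]\ge p_na-C\tau\ge(\tfrac12-C\zeta)\,pa.$$

The constant $C$ is independent of $\zeta$, so we fix $\zeta$ with $C\zeta\le1/4$. In the original units the bias is at least $pah/4$. Since $\mathcal L$ is finite, this is at least $c'n^{-1/d}$, with $c'>0$ independent of $n$. The tolerance $\varepsilon h/2$ is likewise bounded below by a constant times $n^{-1/d}$.

Finally, Lemma 3.1 and Markov's inequality give a constant $C'$ such that, with probability at least $0.99$, all the measures $P$ considered satisfy $W(P,Q)\le C'n^{-1/d}$. For approximate Wasserstein minimizers, use the triangle inequality in place of Lemma 3.1. Approximate $\phi$ in $C^1(X)$ by a polynomial and symmetrize it. This gives an invariant polynomial $\varphi$ with $\operatorname{Lip}(\varphi-\phi)\le c'/(2C')$. Replacing $\phi$ by $\varphi$ changes the bias by at most $c'n^{-1/d}/2$. All the events used hold together with probability at least $9/10$. ∎

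## 6 Discussion

The two restrictions in a structure-preserving GAN prevent different failures. By [1], symmetry of the generator prevents the loss of transformed copies of a mode. By Theorem 4.1, symmetry of the discriminator prevents the loss of modes that are too sparsely sampled to appear in most copies of the data.

Our bounds are worst-case and asymptotic, and the constants are very small. They concern the full Lipschitz discriminator space, so they do not predict the numerical results for finite networks in [1]. We have not treated $d\le3$, nor targets whose densities have uniformly bounded derivatives.

## References

1. J. Birrell, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Structure-preserving GANs. ICML, 2022. Numbering follows arXiv:2202.01129.
2. J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. JMLR 23, 2022.
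3. N. Dey, A. Chen, S. Ghafurian. Group equivariant generative adversarial networks. arXiv:2005.01683.
4. Z. Chen, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Sample complexity of probability divergences under group symmetry. arXiv:2302.01915.
5. Z. Chen, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Statistical guarantees of group-invariant GANs. arXiv:2305.13517.
6. B. Tahmasebi, S. Jegelka. Sample complexity bounds for estimating probability divergences under invariances. arXiv:2311.02868.
7. S. Darouich, V. Tong, L. Pastor-Pérez, T. Bien, L. Mualem, M. Niepert. SymDrift: one-shot generative modeling under symmetries. arXiv:2605.06140.
8. Y.-H. Kim, B. Pass. Nonpositive curvature, the variance functional, and the Wasserstein barycenter. arXiv:1503.06460.
9. G. Carlier, E. Chenchene, K. Eichinger. Wasserstein medians: robustness, PDE characterization and numerics. arXiv:2307.01765.
10. M. G. Bellemare et al. The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
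11. J. Stanczuk, C. Etmann, L. M. Kreusser, C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678.
12. F. Barthe, C. Bordenave. Combinatorial optimization over two random point sets. arXiv:1103.2734.
13. M. Huesmann, A. Wachtel. Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.
14. Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
15. R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist. 40, 1969.
16. G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
17. A. N. Kolmogorov, V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk 14, 1959.
18. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

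## Appendix A: Proof of Theorem 4.3

Use the function $u$ and the parameters $\zeta,\delta,\rho$ of Section 5, and put $\rho_i=10^{-i}\rho$. We choose increasing sample sizes $n_i$ inductively, with weights $\lambda_1=1/4$ and $\lambda_{i+1}=\min\{\lambda_i/2,n_i^{-2}\}$. Let $Q^i$ be the law $Q^\circ$ constructed for radius $\rho_i$ and sample size $\lfloor\lambda_in_i\rfloor$. Define $Q$ to be $\sum_i\lambda_iQ^i$, with the remaining mass spread uniformly on $\mathcal O$.

Fix $i$ and all earlier choices. Write $n=n_i$ and $\lambda=\lambda_i$, and use the notation and length unit $h\asymp n^{-1/d}$ of the $i$-th component. Below, $o(1)$ refers to $n\to\infty$, uniformly in the later choices.

The earlier components and $\mathcal O$ lie on finitely many fixed manifolds of dimension at most $d-1$. Their empirical Wasserstein error is therefore $O(n^{-1/(d-1)})=o(h)$ in the original units [15]. The component counts fluctuate by $O(\sqrt n)$, and the later components have total mass at most $2n^{-2}$. We can thus couple the samples so that, with probability $1-o(1)$,

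$$W\big(Q_n,\lambda\mu+(1-\lambda)\nu\big)=o(1).$$

Here $\mu$ is as in Section 5.3, and $\nu$ is an invariant measure supported on $\mathcal O$ and the earlier components.

Work also on the event of Lemma 5.3. An optimal pair $(\eta,P)$ for $Q_n$ is $o(1)$-optimal for this mixture. An optimal coupling to the mixture splits $\eta$ as $\lambda\eta_1+(1-\lambda)\eta_2$. Comparison with the invariant measure $\lambda P_0+(1-\lambda)\nu$ gives

$$\Pi(\eta\|P)+\lambda W(\eta_1,\mu)+(1-\lambda)W(\eta_2,\nu)\le\lambda\big((1+\delta)V+p_na\big)+o(1).\tag{23}$$

We apply Lemma 5.4 to an optimal coupling of $\eta_1$ and $\mu$. Hypothesis 2 follows from (23).

Let $U$ be the invariant set given by $3\rho_i/4\le u\le5\rho_i/2$ in the original units. The distances from $\operatorname{supp}\mu$ to $U^c$ and from $\operatorname{supp}\nu$ to $U$ are at least a constant times $1/h$. So (23) gives $\eta_1(U^c)+\eta_2(U)=o(1)$. It also gives $\|\eta-P\|_{TV}=o(1)$. Hence $\lambda\eta_1$ is within $o(1)$ of the invariant measure $P|_U$, which proves hypothesis 1.

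A descent for this coupling can be applied to both $\eta$ and $P$. It does not increase $\Pi$, and it changes the third term of (23) by at most $2K\eta_2(U)=o(1)$. Near-optimality of $(\eta,P)$ then gives hypothesis 3.

Lemma 5.4 and (23) now imply

$$\Pi(\eta\|P)+(1-\lambda)W(\eta_2,\nu)\le C\lambda\tau,\qquad E_\mu[u]-E_{\eta_1}[u]\ge p_na-C\tau.$$

We have $E_{Q_n}[u]-E_Q[u]=o(1)$ in probability. By Lemma 3.1, with probability at least $9/10$,

$$E_Q[u]-E_P[u]\ge\lambda(p_na-C\tau)\ge\lambda pa/4,$$

provided $\zeta$ was chosen small enough, independently of $i$. In the original units this is at least $b_in_i^{-1/d}$, where $b_i>0$ does not depend on $n_i$. Choose $n_i$ large enough for the preceding estimates and for $c_{n_i}\le b_i$. This completes the induction. ∎
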